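# Weak Duality from Strong Duality for Information Relaxations of Infinite Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Haugh (2017) show that information relaxations give lower bounds for a discounted dynamic program (DP) even when the state transitions are changed and costs are reweighted by likelihood ratios. The bounds are valid if the new transitions cover the original ones or if the penalty comes from a subsolution, and the optimal value function makes them tight. We give a short proof of this theorem by deriving weak duality from the pathwise form of strong duality. With the ideal penalty, the cost of an optimal policy telescopes to a constant. Subtracting the cost with any other penalty leaves a sum whose expectation can be evaluated one period at a time. The proof uses Bellman's equation and no auxiliary lemmas, and it never compares the distributions of trajectories in the two models. It also shows that the subsolution can be replaced by any bounded function lying below the optimal value function.

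**Keywords:** infinite horizon dynamic programs, information relaxations, duality, likelihood ratios, subsolutions.

## 1. Introduction

When a stochastic dynamic program (DP) is too large to solve, a lower bound on its optimal cost tells us how much a heuristic policy could be losing. Information relaxations supply such bounds by letting the decision maker see the future and charging a penalty for using it. The relaxed problems can still involve many states. Brown and Haugh (2017; hereafter BH) therefore apply the relaxation to a *reformulation* of the DP, which has more convenient transitions and weights its costs by likelihood ratios. Their main result, Theorem 4.1, gives weak and strong duality for reformulations, including those that omit transitions of the original DP.

In this paper, we give a simpler proof of that theorem. The proof in BH starts with the cost of a policy in the original DP, adds a penalty with zero mean, and transfers the result to the reformulation. Most of the work is in the transfer, since the horizon is random and absolute continuity may fail.

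No transfer is needed if we take the two parts of the theorem in the opposite order. With the ideal penalty, an optimal policy incurs exactly the optimal expected cost on almost every sample path of the reformulation. The quantity to be bounded is thus already available within the reformulation. Weak duality then reduces to comparing two penalties along a single trajectory, and the costs cancel in this comparison.

We work under the assumptions of BH, with an arbitrary information relaxation and an arbitrary time-dependent reformulation. One point in their statement needs clarification: the supremum in strong duality must range over the penalties allowed in weak duality. This is what their proof establishes, and Section 4.1 shows that the unrestricted supremum can be infinite.

### 1.1. Literature Review and Outline

Information relaxation duality for general DPs is due to Rogers (2007), who uses a change of measure, and to Brown, Smith, and Sun (2010). Desai, Farias, and Moallemi (2013) relate it to approximate linear programming, and Brown and Smith (2022) survey the area. Short proofs are available when there is no reformulation. Ye, Zhu, and Zhou (2014, Thm. 1) treat perfect information with a geometric horizon, and Belomestny and Schoenmakers (2022, Thm. 2) treat a finite horizon. Both arguments rely on the penalty having zero mean, which can fail once transitions are omitted. The only proof of the full theorem that we know of is that of BH. Our numbering and our comments on BH refer to their manuscript of April 1, 2016.

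Both calculations in our proof have precedents. Telescoping with the ideal penalty is standard in this literature, and BH use it for the optimal policy in their equation (35). The subtraction parallels the analysis of the Retrace algorithm by Munos et al. (2016, Lemma 1 and Thm. 1). They subtract a fixed point identity and condition one period at a time to show that an off-policy evaluation operator is a contraction. Their likelihood ratios concern actions rather than state transitions. Sachdeva, Su, and Joachims (2020) give a related one-period formula for the bias caused by unsupported actions. Our contribution is to show that these calculations suffice for the theorem of BH, and for a stronger version of it. We do not invoke results from any of these papers.

Section 2 describes the model, and Section 3 states and proves the theorem. Section 4 examines the hypotheses, and Section 5 concludes. Appendix A proves an extension that the main theorem does not need.

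## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

The state space is countable, each feasible action set $A(x)$ is finite and nonempty, the cost $c(x,a)$ is bounded, and the discount factor is $\delta\in(0,1)$. Starting from a given $x_0$, states follow $x_{t+1}=f(x_t,a_t,w_{t+1})$. Here $w_1,w_2,\ldots$ are IID copies of a random variable $w$, with natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. A policy $\alpha$ is *primal feasible* if its actions are feasible and $\mathbb F$-adapted. We write $v_\alpha$ for its expected discounted cost and $v^\star$ for the infimum of $v_\alpha$ over such policies.

Following BH, we adjoin a costless absorbing state $x^a$. Let $s$ be a transition function that moves to $x^a$ with probability $1-\delta$ and otherwise has the transition probabilities of $f$. Let $p(y|x,a):=\mathbb P(s(x,a,w)=y)$, and let $\mathcal V$ be the set of bounded functions of the state that vanish at $x^a$. For $v\in\mathcal V$ and $x\neq x^a$, define

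$$
Pv(x,a)\;:=\;\sum_y p(y|x,a)\,v(y)\;=\;\delta\,\mathbb E[v(f(x,a,w))].
$$

The only result from dynamic programming that we use is Bellman's equation (Puterman 1994, §6.2): with $v^\star(x^a):=0$, we have $v^\star\in\mathcal V$ and

$$
v^\star(x)\;=\;\min_{a\in A(x)}\{c(x,a)+Pv^\star(x,a)\}\qquad\text{for all }x\ne x^a. \tag{1}
$$

We fix a minimizer $\alpha^\star(x)$ in each state. A function $v\in\mathcal V$ is a *subsolution* if $v(x)\le c(x,a)+Pv(x,a)$ for all $x\ne x^a$ and $a\in A(x)$. By (1), $v^\star$ is a subsolution.

### 2.2. Reformulations and Information Relaxations

A *reformulation* is a sequence of transition functions $\{\tilde s_t\}$ under which $x^a$ is absorbing. It generates states by $\tilde x_0=x_0$ and $\tilde x_{t+1}=\tilde s_t(\tilde x_t,a_t,w_{t+1})$. As in BH, the absorption time $\tau:=\inf\{t:\tilde x_t=x^a\}$ is assumed to be almost surely finite and unaffected by actions.

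Let $q_t(y|x,a):=\mathbb P(\tilde s_t(x,a,w)=y)$. We say that $\{\tilde s_t\}$ *covers* $s$ if $q_t(y|x,a)=0$ implies $p(y|x,a)=0$, for all $t$, $x$, $y$, and $a\in A(x)$. Along a trajectory, we abbreviate

$$
p_t(y):=p(y|\tilde x_t,a_t),\qquad q_t(y):=q_t(y|\tilde x_t,a_t),\qquad
\varphi_t:=\frac{p_t(\tilde x_{t+1})}{q_t(\tilde x_{t+1})},\qquad
\Phi_t:=\prod_{i<t}\varphi_i .
$$

Here $\Phi_0=1$, and we set $\varphi_t=0$ on the null event where its denominator vanishes.

A *relaxation* of $\mathbb F$ is a filtration $\mathbb G=\{\mathcal G_t\}_{t\geq 0}$ with $\mathcal G_t\supseteq\mathcal F_t$ for all $t$. Let $\mathcal A_{\mathbb G}$ be the set of $\mathbb G$-adapted policies for the reformulation, with actions $a_t\in A(\tilde x_t)$. The policy $a_t=\alpha^\star(\tilde x_t)$, which we also call $\alpha^\star$, is $\mathbb F$-adapted and so belongs to every $\mathcal A_{\mathbb G}$.

For $v\in\mathcal V$, the penalized cost of a policy and the information relaxation bound are

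$$
C_v(\alpha):=\sum_{t<\tau}\Phi_t\big(c(\tilde x_t,a_t)+Pv(\tilde x_t,a_t)-\varphi_t\,v(\tilde x_{t+1})\big),
\qquad
L_{\mathbb G}(v):=\inf_{\alpha\in\mathcal A_{\mathbb G}}\mathbb E[C_v(\alpha)]. \tag{2}
$$

BH include a term for $t=\tau$, which is zero. The infimum is over policies for which the expectation exists in $[-\infty,\infty]$. Nothing depends on this convention, since we will see that $C_v(\alpha^\star)$ is always integrable and $C_{v^\star}(\alpha)$ is always bounded below.

## 3. Duality Results

### 3.1. The Theorem and Its Proof

Call $v\in\mathcal V$ *admissible* if either **(a)** $\{\tilde s_t\}$ covers $s$ or **(b)** $v$ is a subsolution. In particular, every $v\in\mathcal V$ is admissible for a covering reformulation.

**Theorem 3.1 (Duality with Reformulations; BH, Thm. 4.1).** *Let $\mathbb G$ be any relaxation of $\mathbb F$.*

*(i) Weak duality. For every admissible $v$ and every primal feasible policy $\alpha$,*

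$$
L_{\mathbb G}(v)\;\le\;v^\star(x_0)\;\le\;v_\alpha(x_0).
$$

*(ii) Strong duality.*

$$
\sup_{v\text{ admissible}}L_{\mathbb G}(v)\;=\;L_{\mathbb G}(v^\star)\;=\;v^\star(x_0).
$$

*Moreover, this value is attained almost surely: with probability one, $C_{v^\star}(\alpha)\ge C_{v^\star}(\alpha^\star)=v^\star(x_0)$ for all $\alpha\in\mathcal A_{\mathbb G}$.*

**Proof.** *Step 1: The ideal penalty.* Since $\Phi_t\ge0$, $\Phi_t\varphi_t=\Phi_{t+1}$, and $v^\star(\tilde x_\tau)=0$, equation (1) shows that on $\{\tau<\infty\}$ every policy $\alpha$ satisfies

$$
C_{v^\star}(\alpha)\;\ge\;\sum_{t<\tau}\big(\Phi_t\,v^\star(\tilde x_t)-\Phi_{t+1}\,v^\star(\tilde x_{t+1})\big)\;=\;v^\star(x_0), \tag{3}
$$

with equality for $\alpha=\alpha^\star$. This proves the almost sure statement and gives $L_{\mathbb G}(v^\star)=v^\star(x_0)$. Because $v^\star$ is admissible, the rest of (ii) follows from (i). For (i), it suffices to show that $\mathbb E[C_v(\alpha^\star)]\le v^\star(x_0)$ for admissible $v$.

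*Step 2: Any other penalty.* Use the policy $\alpha^\star$ from now on. Given $\mathcal F_t$, the state $\tilde x_{t+1}$ has distribution $q_t$, so for every $g\in\mathcal V$,

$$
\mathbb E[\varphi_t\,g(\tilde x_{t+1})\mid\mathcal F_t]\;=\;\sum_{y:\,q_t(y)>0}p_t(y)\,g(y). \tag{4}
$$

Taking $g(y)=\mathbb 1\{y\ne x^a\}$ gives $\mathbb E[\Phi_{t+1}\mathbb 1\{t+1<\tau\}]\le\delta\,\mathbb E[\Phi_t\mathbb 1\{t<\tau\}]$. Hence $\sum_{t<\tau}\Phi_t$ is integrable.

Now let $u:=v^\star-v$. Then

$$
\begin{aligned}
v^\star(x_0)-\mathbb E[C_v(\alpha^\star)]
&=\mathbb E\Big[\sum_{t<\tau}\Phi_t\big(Pu(\tilde x_t,a_t)-\varphi_t\,u(\tilde x_{t+1})\big)\Big]\\
&=\mathbb E\Big[\sum_{t<\tau}\Phi_t\sum_{y:\,q_t(y)=0}p_t(y)\,u(y)\Big].
\end{aligned} \tag{5}
$$

For the first equality, write $v^\star(x_0)=C_{v^\star}(\alpha^\star)$ by Step 1 and cancel the costs in (2). For the second, condition the $t$-th term on $\mathcal F_t$ and apply (4) with $g=u$, noting that $\Phi_t\mathbb 1\{t<\tau\}$ is $\mathcal F_t$-measurable. We may integrate term by term because $u(\tilde x_\tau)=0$, so the absolute values of the terms sum to at most $2\|u\|_\infty\sum_{t<\tau}\Phi_t$.

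In case (a), every term in the last line of (5) is zero. In case (b), we check that $u\ge0$, which makes every term nonnegative. Let $m:=\inf_{x\ne x^a}u(x)$, which is finite. Subtracting the subsolution inequality from (1) at the action $\alpha^\star(x)$ gives $u(x)\ge Pu(x,\alpha^\star(x))\ge\delta m$ for all $x\neq x^a$. Thus $m\ge\delta m$, and so $m\ge0$. ∎

Equation (5) also explains the two hypotheses. Under $\alpha^\star$, the error in $v$ averages out on the transitions that the reformulation retains, and it survives only on the transitions that are omitted. Condition (a) says that none are omitted. Condition (b) ensures that the error has the right sign.

### 3.2. Comparison with the Original Proof

Besides Bellman's equation, the proof in BH rests on four supporting results.

| Result in BH | Tools used there | Treatment here |
|---|---|---|
| Prop. A.1: the penalty preserves expected costs in the original DP | Equivalence of discounting and absorption; optional stopping | Not needed |
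| Lemma A.1: change of measure without absolute continuity | Lebesgue decomposition; Radon–Nikodym theorem | Only the one-period sum (4) is needed |
| Prop. A.2: transfer of expected costs to the reformulation | Decomposition over the values of $\tau$; change of measure on trajectories; regrouping into Bellman residuals in case (b) | Replaced by the subtraction (5), for both cases at once |
| Prop. 4.1(ii): pathwise lower bound | Backward induction on the perfect information recursion | Replaced by (3) |

The reason for the saving is that trajectories of the original DP never appear in our proof. That DP enters only through its one-period probabilities and equation (1).

## 4. Variations on the Hypotheses

### 4.1. The Range of the Supremum

BH display the supremum in part (ii) over all of $\mathcal V$. For covering reformulations, that is exactly the statement proved above. For other reformulations, the restriction from part (i) has to be understood, as the following example shows.

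Take one non-absorbing state $x_0$, one action, and zero costs, so that $v^\star(x_0)=0$. Let the reformulation move to $x^a$ immediately. This is a truncated horizon formulation of the kind allowed in Section 4.4 of BH. Then $\tau=1$, and (2) gives

$$
L_{\mathbb G}(v)=\delta\,v(x_0).
$$

The supremum over $\mathcal V$ is $+\infty$. The subsolutions are the functions with $v(x_0)\le0$, and the supremum over them is $0$, in agreement with Theorem 3.1.

### 4.2. Other Penalties and Weights

The proof uses the subsolution property only to obtain $v\le v^\star$, and it needs this inequality only at the destinations of omitted transitions. It also allows weights smaller than the likelihood ratios, as Munos et al. (2016) do in off-policy evaluation.

**Proposition 4.1 (Weaker Hypotheses).** *In the definitions of $\Phi_t$, $C_v$, and $L_{\mathbb G}$, replace $\varphi_t$ by $\psi_t(\tilde x_{t+1}|\tilde x_t,a_t)$, where the functions $\psi_t$ are finite and nonnegative and satisfy*

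$$
d_t(y|x,a)\;:=\;p(y|x,a)-q_t(y|x,a)\,\psi_t(y|x,a)\;\ge\;0 .
$$

*Suppose $v\in\mathcal V$ satisfies $v(y)\le v^\star(y)$ whenever $d_t(y|x,a)>0$ for some $t$, $x$, and $a\in A(x)$. Then, for every relaxation $\mathbb G$,*

$$
L_{\mathbb G}(v)\;\le\;L_{\mathbb G}(v^\star)\;=\;v^\star(x_0).
$$

In particular, any $v\in\mathcal V$ with $v\le v^\star$ gives a lower bound under every reformulation. The bound remains valid if the likelihood ratios are capped at a constant.

The condition $v\le v^\star$ is strictly weaker than being a subsolution. For example, take zero costs and two states between which $f$ alternates. The function $v=(0,-1)$ lies below $v^\star=(0,0)$, but the subsolution inequality at the first state would require $0\le-\delta$.

## 5. Conclusion

The duality theorem of Brown and Haugh follows from a telescoping sum and a one-period conditional expectation, once the ideal penalty is treated first. The same argument shows that a pointwise lower bound on $v^\star$ is enough to produce a valid information relaxation bound. Subsolutions remain useful for a separate reason: BH show that with a subsolution $v$, the bound is at least $v(x_0)$. It would be interesting to learn whether the additional penalties and weights in Proposition 4.1 improve the bounds, or their sampling error, in applications.

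## References

Belomestny, D., J. Schoenmakers. 2022. Primal-dual regression approach for Markov decision processes with general state and action space. arXiv:2210.00258.

Brown, D.B., M.B. Haugh. 2017. Information relaxation bounds for infinite horizon Markov decision processes. *Operations Research* 65(5) 1355–1379. Cited here from the manuscript of April 1, 2016.

Brown, D.B., J.E. Smith. 2022. Information relaxations and duality in stochastic dynamic programs: A review and tutorial. *Foundations and Trends in Optimization* 5(3) 246–339.

Brown, D.B., J.E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4) 785–801.

Desai, V.V., V.F. Farias, C.C. Moallemi. 2013. Bounds for Markov decision processes. In *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control* (F.L. Lewis, D. Liu, eds.). Wiley–IEEE Press.

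Munos, R., T. Stepleton, A. Harutyunyan, M.G. Bellemare. 2016. Safe and efficient off-policy reinforcement learning. *Advances in Neural Information Processing Systems* 29. arXiv:1606.02647.

Puterman, M.L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

Rogers, L.C.G. 2007. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization* 46 1116–1132.

Sachdeva, N., Y. Su, T. Joachims. 2020. Off-policy bandits with deficient support. *Proceedings of the 26th ACM SIGKDD Conference on Knowledge Discovery and Data Mining.* arXiv:2006.09438.

Ye, F., H. Zhu, E. Zhou. 2014. Weakly coupled dynamic program: Information and Lagrangian relaxations. arXiv:1405.3363.

## A. Proof of Proposition 4.1

Step 1 of the proof of Theorem 3.1 requires of the weights only that $\Phi_0=1$, $\Phi_t\ge0$, and $\Phi_{t+1}=\Phi_t\varphi_t$. It therefore applies to the new weights and gives $C_{v^\star}(\alpha^\star)=v^\star(x_0)$ almost surely and $L_{\mathbb G}(v^\star)=v^\star(x_0)$.

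Under $\alpha^\star$, equation (4) becomes

$$
\mathbb E[\varphi_t\,g(\tilde x_{t+1})\mid\mathcal F_t]\;=\;\sum_y\big(p_t(y)-d_t(y|\tilde x_t,a_t)\big)\,g(y).
$$

Since $d_t\ge0$, taking $g(y)=\mathbb 1\{y\ne x^a\}$ again gives $\mathbb E[\Phi_t\mathbb 1\{t<\tau\}]\le\delta^t$. We may thus subtract and condition term by term as in (5), obtaining

$$
v^\star(x_0)-\mathbb E[C_v(\alpha^\star)]\;=\;\mathbb E\Big[\sum_{t<\tau}\Phi_t\sum_y d_t(y|\tilde x_t,a_t)\big(v^\star(y)-v(y)\big)\Big].
$$

Every term on the right is nonnegative by hypothesis. Since $\alpha^\star\in\mathcal A_{\mathbb G}$, we conclude that $L_{\mathbb G}(v)\le\mathbb E[C_v(\alpha^\star)]\le v^\star(x_0)$. ∎
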